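# Dynamic Assortment Planning When the Noise Distribution Is Unknown

Claude

*Autonomous unpublished manuscript*

A retailer can display at most $C$ of $N$ products. Each customer picks the option of highest utility, which is an unknown mean plus a random shock. Guarantees for learning in this model usually assume that the distribution of the shocks is known. We remove that assumption. Requiring only that shocks be exchangeable across products, we give a polynomial-time procedure that estimates the purchase probabilities of *every* feasible assortment to accuracy $\epsilon$ from $\widetilde O(NC^K\epsilon^{-9})$ customers, where $K$ is a universal constant. No smoothness, tail or boundedness condition is needed. The resulting policy has sublinear worst-case regret and logarithmic gap-dependent regret, both polynomial in $N$ and $C$. For fixed $C$ the exponent 9 improves to 3, and no smaller exponent holds for all capacities with a fixed power of $N$. Likewise, square-root regret with a fixed power of $N$ is impossible, even for i.i.d. shocks close to the Gumbel law.

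*Key words:* assortment planning, demand learning, random utility, exchangeability, records

## 1. Introduction

**Motivation and main objectives.** Sauré and Zeevi (2013) showed that a retailer need not test all $\binom NC$ assortments to find the best one. A few test assortments reveal the mean utilities, and these determine demand everywhere else. Both steps use the shock distribution $F$, which their retailer knows exactly. Much of the later literature takes $F$ to be Gumbel, which gives the multinomial Logit (MNL) model.

A retailer who does not know how much customers like a product on average is unlikely to know how their tastes vary around that average. Two examples illustrate this.

*Example 1: Unknown shape.* Shocks are i.i.d., but they may be Gaussian, heavy-tailed or multimodal. The shape determines how sales in one assortment translate into sales in another.

*Example 2: Heterogeneous customers.* Each customer has a personal shock distribution and a personal no-purchase utility, drawn from an unknown population. Shocks are then correlated across products.

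We ask whether the escape from combinatorial exploration comes from the random utility structure itself or from knowing $F$.

**Key insights and qualitative results.** The structure is enough. Our findings are as follows.

(i) For every exchangeable shock distribution and every capacity, demand for all assortments can be learned in polynomial time from $N\cdot\mathrm{poly}(C,1/\epsilon,\log N)$ customers. This is the main result (Theorem 3).

(ii) A single policy, which knows neither the means nor the distribution, has regret $\widetilde O((NC^K)^{1/10}T^{9/10})$ over $T$ customers. When the best assortment is unique, its regret is of order $\log T$ (Theorem 4).

(iii) Not knowing $F$ has a cost. At very long horizons the problem is as hard as a bandit with one arm per assortment (Theorem 1). For fixed $C$, $\widetilde O(N^{3/2}\epsilon^{-3})$ customers suffice (Theorem 2), and the exponent 3 cannot be lowered uniformly in $C$.

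Our procedure estimates neither the means nor $F$. It writes each purchase probability as a multivariate distribution function. It then uses the record values of an exchangeable sequence to cut the dimension from $C-1$ to $O(\log(C/\epsilon))$. This reduction (Proposition 1) is the central new step.

**The remainder of the paper.** Section 2 discusses earlier work and Section 3 states the model. Section 4 gives the lower bound, and Section 5 the learning procedures and the policy. Sections 6 and 7 compare and discuss the results. Proofs are in the appendices.

## 2. Literature Review

**Dynamic assortment planning.** Rusmevichientong et al. (2010) and Sauré and Zeevi (2013) obtain instance-dependent guarantees, for the MNL model and for a known $F$ respectively. For the MNL model, Agrawal et al. (2019) prove regret $\widetilde O(\sqrt{NT})$ when no product is more attractive than not purchasing. Chen and Wang (2018) prove a lower bound of order $\min\{\sqrt{NT},T\}$ for $C\le N/4$. Chen et al. (2021) treat the nested Logit model. Han et al. (2021) prove a lower bound of order $\sqrt{N^CT}$ for Logit parameters that change adversarially. Our lower bound has the same form but holds for stationary customers.

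**Learning choice models.** Models with unspecified i.i.d. or exchangeable shocks are classical in econometrics (Manski 1975, Fox 2007), where the aim is to estimate utility parameters. Saha and Gopalan (2020) identify the best single item under i.i.d. shocks. Falahatgar et al. (2018) learn all pairwise probabilities in a class wider than the MNL.

The closest work to Theorem 3 is that of Chierichetti et al. (2026), who learn an MNL model on all assortments from $O(N\epsilon^{-2}\log N)$ observations. For unrestricted random utility models, the method of Chierichetti et al. (2024) uses exponentially many queries. We know of no earlier polynomial bound for all assortments under an unknown $F$, even with i.i.d. shocks.

**Connection to the estimation of distribution functions.** Castiglioni et al. (2026) learn a $d$-dimensional distribution function on a grid from one-bit observations. Their sample size is $\epsilon^{-3}$ times a logarithm raised to the power $O(d)$. Lemma 3 is a variant of their recursive decomposition, in the style of Bentley (1980). Its dependence on $d$ keeps it polynomial when $d$ is logarithmic.

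We also borrow four standard ideas: the structure of records in a random permutation (Rényi 1962), sorting with imprecise comparisons (Ajtai et al. 2016), cancellation by Prouhet–Thue–Morse signs, and the bandit lower bound argument of Auer et al. (2002).

## 3. Problem Formulation

**Model primitives and basic assumptions.** The products are $\mathcal N=\{1,\dots,N\}$, with known margins $w_i\in[0,1]$. The feasible assortments are $\mathcal S=\{S\subseteq\mathcal N:|S|\le C\}$, where $2\le C\le N$. A customer has utilities
$$U_j=\mu_j+\zeta_j,\qquad j\in\mathcal N\cup\{0\},$$
where $0$ is the no-purchase option and $\mu_0=0$. The vector $\zeta$ is drawn independently for each customer from a fixed law. Neither $\mu\in\mathbb R^N$ nor this law is known.

**Assumption 1 (Exchangeability).** *The law of $(\zeta_0,\zeta_1,\dots,\zeta_N)$ is invariant under permutations of the coordinates $1,\dots,N$. No difference $\zeta_j-\zeta_k$ with $j\ne k$ has an atom.*

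The second condition only rules out ties. The assumption holds for i.i.d. shocks from any continuous $F$, and it is in force throughout.

**The single-sale profit maximization problem.** For $i\in S$, let
$$p_i(S)=\mathbb P\{U_i>U_j\text{ for all }j\in (S\cup\{0\})\setminus\{i\}\},\qquad r(S)=\sum_{i\in S}w_ip_i(S).$$
An estimate $\hat p$ is *$\epsilon$-accurate* if
$$\sum_{i\in S}|\hat p_i(S)-p_i(S)|\le\epsilon\qquad\text{for every }S\in\mathcal S.$$
The corresponding profit estimate $\hat r$ is then within $\epsilon$ of $r$ everywhere. Like Sauré and Zeevi, we set aside the computational cost of maximizing a given profit function.

**The dynamic optimization problem.** A policy $\pi$ offers $S_t\in\mathcal S$ to customer $t$, using past purchases and possibly randomization. Its regret over a known horizon $T\ge2$ is
$$\mathcal R^\pi(T)=T\max_{S\in\mathcal S}r(S)-\mathbb E\sum_{t=1}^Tr(S_t).$$
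Sauré and Zeevi divide this quantity by the optimal single-sale profit.

A *test of tolerance $\sigma$* names $S\in\mathcal S$ and $i\in S$, and returns $p_i(S)$ to within $\sigma$. By Hoeffding's inequality, $q$ adaptively chosen tests can all be answered correctly, with probability at least $1-\delta$, using
$$q\,\lceil\sigma^{-2}\log(2q/\delta)\rceil\tag{1}$$
customers.

We write $n=N-1$, $m=C-1$ and $\lambda=\lceil\log_2N\rceil$. Vector inequalities are coordinatewise. A *box* is a product of integer intervals, and $\widetilde O$ hides logarithmic factors.

## 4. Fundamental Limits on Achievable Performance

### 4.1. A lower bound for an unknown distribution

We first show which guarantees are out of reach.

**Theorem 1.** *For each $C\ge2$ there is $c>0$ with the following property. For every $N>C$ there are vectors $\mu$ and $w$ for which the statements below hold. They hold even if $\mu$ is known and the shocks are known to be i.i.d., with a smooth density between $1/2$ and $3/2$ times the standard Gumbel density.*

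*(i) If $\epsilon\le cN^{-(C+1)}$, any procedure that is $\epsilon$-accurate with probability at least $2/3$ for all such densities needs a budget of at least $c\binom NC\epsilon^{-2}$ customers.*

*(ii) If $T\ge N^{3C+2}$, every policy has $\mathcal R^\pi(T)\ge c\sqrt{\binom NC T}$ for some such density.*

**Remark 1 (Implications for attainable rates).** Let $a$ and $b$ be independent of $C$, and let $K_C$ be any function of $C$.

- A sample bound $K_CN^a\epsilon^{-b}$, evaluated at $\epsilon=cN^{-(C+1)}$, forces $a+b(C+1)\ge3C+2$ for all $C$. Hence $b\ge3$.
- A regret bound $K_CN^aT^b$, evaluated at $T=N^{3C+2}$, forces $a+b(3C+2)\ge2C+1$ for all $C$. Hence $b\ge2/3$.

### 4.2. Proof outline and intuition behind Theorem 1

Start from a Logit instance in which all assortments of size $C$ are tied. Add $C+1$ narrow oscillations to $F$. Each option's utility distribution carries shifted copies of them. We choose the signs so that any proper subset of the oscillations cancels to high order. We choose the positions so that all $C+1$ line up in exactly one assortment. That assortment becomes optimal, while the others reveal almost nothing about it.

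## 5. Dynamic Assortment Planning Policies

### 5.1. From purchase probabilities to a distribution function

Fix a product $i$ and call the other $n$ products its *rivals*. The function
$$g_i(y)=\mathbb P\{\mu_i+\zeta_1>\max(\zeta_0,\,y+\zeta_2)\}$$
is nonincreasing, and $g_i(\mu_j)=p_i(\{i,j\})$ for $j\ne i$. A list $a_1,\dots,a_n$ of the rivals is *$\sigma$-sorted for $i$* if
$$g_i(\mu_{a_l})\le g_i(\mu_{a_{l'}})+\sigma\qquad\text{whenever }l<l'.$$
Thus strong rivals come first, up to mistakes that barely affect $i$.

**Lemma 1.** *For $\sigma,\delta\in(0,1)$, one can find a $\sigma$-sorted list for every $i$, with probability at least $1-\delta$, using*
$$O\big(\min\{N^2\sigma^{-2},\,N\lambda^5\sigma^{-4}\}\log(N/\delta)\big)$$
*customers.*

Given such a list, put $\bar\mu_l=\max_{l\le l'\le n}\mu_{a_{l'}}$ for $l\le n$, and $\bar\mu_l=-\infty$ for $l>n$. For $k=1,\dots,m$ define
$$Y_k=\min\{l\ge1:\bar\mu_l+\zeta_k<\mu_i+\zeta_N\},\qquad X_k=\max_{j\le k}(Y_j-j)\in\{0,\dots,n\}.\tag{2}$$
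One can read $Y_k$ as the strongest rival that $i$ would beat in display slot $k$. Under the sub-probability measure
$$Q(\cdot)=\mathbb P(\,\cdot\cap\{\mu_i+\zeta_N>\zeta_0\}),$$
the vector $Y$ is exchangeable.

For a nondecreasing $u\in\{0,\dots,n\}^m$, let
$$S(u)=\{i\}\cup\{a_{u_k+k}:u_k+k\le n\}.$$
The shift by $k$ ensures that no product is used twice.

**Lemma 2.** *The sets $S(u)$ are exactly the feasible assortments containing $i$, and*
$$|p_i(S(u))-Q(X\le u)|\le m\sigma.$$
*For any $v\in\{0,\dots,n\}^m$, one test of tolerance $\sigma$ evaluates $Q(X\le v)$ to within $C\sigma$.*

Setting $v_k=n$ outside a set $J$ gives the same access to the distribution function of $X_J=(X_k)_{k\in J}$.

### 5.2. A simple procedure for small capacities

**Lemma 3.** *Let $\nu$ be a sub-probability measure on $\{0,\dots,n\}^d$, let $L\ge1$ be an integer, and put $\Pi=\binom{L+d+2}{d+1}$. Suppose the distribution function of $\nu$ can be queried with error at most $2^{-L-d}$. Then $2^{L+d}\Pi\lambda$ queries yield an estimate of it with uniform error at most $3\Pi2^{-L}$. Each value of the estimate is computed in $O(\Pi)$ operations.*

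**Performance analysis.** Applying Lemma 3 to the whole vector $X$, for each $i$, gives the following result.

**Theorem 2.** *For each $C$ there is a constant $K_C$ such that, for all $\epsilon,\delta\in(0,1)$, an $\epsilon$-accurate estimate can be found with probability at least $1-\delta$ from*
$$K_C\,N^{3/2}\epsilon^{-3}\log^{K_C}\!\big(2N/(\epsilon\delta)\big)$$
*customers. Consequently, for fixed $C$, regret $\widetilde O(N^{3/8}T^{3/4})$ is attainable.*

By Remark 1 the exponent of $\epsilon$ is sharp. However, the procedure is exponential in $C$.

### 5.3. A refined procedure for all capacities

The event $\{X\le u\}$ says that $Y_k\le u_k+k$ for all $k$. The right side increases with $k$, so only the record values of $Y$ need checking. An exchangeable sequence has about $\log m$ records. Moreover, the position of its maximum is uniform and independent of the value. A record therefore rarely sits close to a position where it would violate the constraint, and a coarse view of $u$ usually suffices.

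**Proposition 1 (Dimension reduction).** *For each $\eta\in(0,1)$ there is $\beta\ge1$ with the following property. For every $m\ge1$ and real $M\ge m$, there is a family $\mathcal J$ of subsets of $\{1,\dots,m\}$ with*
$$|\mathcal J|\le2M^{1+\eta},\qquad |J|\le\eta\log_2M\quad(J\in\mathcal J).$$
*For each nondecreasing $u$ there are boxes $\mathcal B_J(u)$, $J\in\mathcal J$, such that*
$$0\le Q(X\le u)-\sum_{J\in\mathcal J}Q\big(X_J\in\mathcal B_J(u)\big)\le(m+1)^\beta M^{\eta-1}.\tag{3}$$
*This holds for every sub-probability measure $Q$ under which $Y\in\{1,\dots,n+1\}^m$ is exchangeable, with $X$ obtained from $Y$ as in (2). The family and the boxes do not depend on $Q$, and they can be computed in a number of operations polynomial in $M$.*

The family $\mathcal J$ does not depend on $u$. Polynomially many low-dimensional marginals therefore determine every purchase probability to the required accuracy.

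Take $\eta=2^{-9}$ and the corresponding $\beta$. Set
$$\epsilon'=\frac{\epsilon}{3C},\quad M=\Big(\frac{C^\beta}{\epsilon'}\Big)^{1/(1-\eta)},\quad d=\lfloor\eta\log_2M\rfloor,\quad L=\lceil15+2.03\log_2M\rceil,\quad\sigma=\frac{2^{-L-d}}{C}.$$

> **Algorithm 1: Learn$(\epsilon,\delta)$**
>
> **Step 1. Sorting.** Find a $\sigma$-sorted list for every product by Lemma 1.
>
> **Step 2. Exploration.** For each $i\in\mathcal N$ and $J\in\mathcal J$, learn the distribution function of $X_J$ by Lemma 3. Answer its queries by Lemma 2.
>
> **Step 3. Prediction.** Given $S\ni i$, write $S=S(u)$. Let $\hat p_i(S)$ be the sum in (3), with each box mass computed from the learned function by inclusion–exclusion.

Steps 1 and 2 are each run with failure probability $\delta/2$.

**Performance analysis.** The following is the main result.

**Theorem 3.** *There is a universal constant $K$ such that the following holds for all $2\le C\le N$, all $\mu$, all shock laws satisfying Assumption 1, and all $\epsilon,\delta\in(0,1)$. Algorithm 1 uses at most*
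$$C^KN\log^5(N)\,\epsilon^{-9}\log(N/\delta)$$
*customers and is $\epsilon$-accurate with probability at least $1-\delta$. Its running time, and the time to compute any $\hat p_i(S)$, are polynomial in $N$, $1/\epsilon$ and $\log(1/\delta)$.*

The case $C=N$ is included, so demand for all $2^N$ assortments is learnable in polynomial time.

**Remark 2 (Non-additive utilities).** The proofs of the upper bounds use only that utility is nondecreasing in $\mu_j$. They apply unchanged to tie-free models $U_j=\Psi(\mu_j,\zeta_j)$ with exchangeable, possibly vector-valued shocks and an unknown $\Psi$ that is nondecreasing in its first argument. This covers, for example, a customer-specific nonnegative weight on $\mu_j$.

### 5.4. A policy that needs no distributional information

Let $\Gamma=C^KN\log^5(N)\log(NT^2)$, with $K$ large enough that $\Gamma\ge1$. Put $\epsilon_T=(\Gamma/T)^{1/10}$.

> **Algorithm 2: the policy $\pi^*$**
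>
> **Step 1. Exploration.** For $\epsilon=1/2,1/4,\dots$, run Learn$(\epsilon,T^{-2})$. Stop after the first run in which $\epsilon\le\epsilon_T$, or in which one assortment has estimated profit more than $2\epsilon$ above every other.
>
> **Step 2. Exploitation.** Offer a maximizer of $\hat r$ to all remaining customers.

**Theorem 4.** *With universal implied constants,*
$$\mathcal R^{\pi^*}(T)=O\big(\Gamma^{1/10}T^{9/10}\big).$$
*If the best assortment exceeds every other in profit by at least $\Delta>0$, then also*
$$\mathcal R^{\pi^*}(T)=O\big(\Gamma\Delta^{-9}\big).$$

## 6. Comparison with Benchmark Results

Sauré and Zeevi obtain logarithmic regret from a known $F$, an identifiability condition, and a tuning parameter above an instance-dependent threshold. Theorem 4 needs none of these. For given $C$ and $\Delta$, its coefficient of $\log T$ is still nearly linear in $N$. Unlike their refined policies, ours uses the horizon and does not limit the testing of low-margin products.

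By Theorem 4, regret per customer is small once $T$ exceeds $N\cdot\mathrm{poly}(C,\log N)$. The bound of Chen and Wang (2018) shows that order $N$ customers are needed even under the MNL. Thus, at a given capacity and accuracy, knowing $F$ saves at most logarithmic factors in $N$. It does matter for the dependence on $T$: by Remark 1, the Logit rate of Agrawal et al. (2019) cannot be extended to an unknown $F$.

## 7. Discussion and Concluding Remarks

**Summary and main insights.** Two properties make assortment learning tractable: products are ordered by a scalar, and shocks treat products symmetrically. Together they allow sales in polynomially many assortments to predict sales in all others, without a parametric formula.

**Limitations and future research.** The constant $K$ produced by our proof is very large. Theorem 3 establishes polynomial complexity, but Algorithm 1 is not a practical method. We do not determine whether the exponent 9 can be lowered to 3 while keeping polynomial dependence on $C$. For fixed capacities, the best regret exponent in the sense of Remark 1 lies between $2/3$ and $3/4$. Finally, our running-time guarantee covers learning and prediction, and not the maximization of $\hat r$.

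## Appendix A: Proof of Proposition 1

Put $x=2^{-\eta/12}$ and $\kappa=\sum_{j\in\mathbb Z}x^{|j|}$. Fix a power of two $B\ge\max\{4,2^{1/\eta},\kappa^{2/\eta}\}$.

Call a positive integer *round* if it equals $a2^j$ for integers $1\le a<2B$ and $j\ge0$. Each range $[2^h,2^{h+1})$ contains at most $B$ round integers. For a positive integer $s$, let $[s]$ be the largest round integer not exceeding $s$. Then $[s]$ is nondecreasing in $s$, and
$$[s]>(1-1/B)s.\tag{4}$$

**Step 1. A walk that decides whether $X\le u$.** Start at $k=m$. At a position $k\ge1$, define the *slack*
$$s=|\{1\le j\le k:u_j\ge X_k\}|.$$
If $s=0$, then $X_k>u_k$ and the walk fails. Otherwise it moves to $k-[s]$. Every $j\in(k-s,k]$ satisfies $X_j\le X_k\le u_j$. Hence the walk reaches $0$ if and only if $X\le u$.

Set $u_j=-1$ for $j\le0$. Let $\ell$ be round and let $\ell^+$ be the next round integer. The step from $k$ has length $\ell$ exactly when
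$$u_{k-\ell^++1}<X_k\le u_{k-\ell+1}.$$
So the event that the walk reaches $0$, with $J$ as its set of positive positions, has the form $\{X_J\in\mathcal B_J(u)\}$ for an explicit box. These events partition $\{X\le u\}$.

**Step 2. The family $\mathcal J$.** A successful walk is specified by its round step lengths $\ell_1,\dots,\ell_d$, which sum to $m$. Put $h_t=\lfloor\log_2\ell_t\rfloor$. Let $\mathcal J$ consist of the position sets of all such sequences with
$$B^d\le M,\qquad h_1+\sum_{t<d}|h_{t+1}-h_t|\le6\log_2M.\tag{5}$$
The first condition gives $|J|=d\le\eta\log_2M$.

The number of vectors in $\mathbb Z^d$ with $\ell_1$-norm at most $6\log_2M$ is at most $x^{-6\log_2M}\kappa^d=M^{\eta/2}\kappa^d$. Given $(h_t)$, there are at most $B^d$ choices of the lengths. Therefore
$$|\mathcal J|\le M^{\eta/2}\sum_{d\le\log_BM}(\kappa B)^d\le2M^{1+\eta/2+\log_B\kappa}\le2M^{1+\eta}.$$
This count did not use the sum of the lengths, and (5) passes to prefixes. Depth-first search therefore lists $\mathcal J$ in time polynomial in $M$.

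**Step 3. A moment bound for records.** Break ties among the $Y_k$ with independent uniform labels. Given the unordered set of labeled values, their arrangement is uniformly random.

Put $m_1=m$. Let $R_q$ be the position of the largest of the first $m_q$ values, and put $m_{q+1}=R_q-1$. Stop when $R_q=1$. The *segments* $[R_q,m_q]$ partition $\{1,\dots,m\}$. Define
$$\rho_q=\min\{1\le j\le m:Y_{R_q}\le u_j+j\},$$
with $\min\emptyset=\infty$. If $\rho_q\le R_q$ for all $q$, which is the case on $\{X\le u\}$, set
$$\Lambda_q=\frac{m_q}{R_q-\rho_q+1}\ge1,\qquad Z=\prod_qB\Lambda_q.$$
Otherwise set $Z=0$. With $\alpha=1-\eta$, we claim that for some $\beta=\beta(\eta)\ge1$,
$$\int Z^\alpha\,dQ\le(m+1)^\beta.\tag{6}$$

Let $V(k)$ be the supremum of $\mathbb EZ^\alpha$ over all sets of $k$ labeled values, arranged uniformly in positions $1,\dots,k$, with the construction started at $m_1=k$. Put $V(0)=1$. We show by induction that $V(k)\le(k+1)^\beta$.

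The set determines $\rho_1$, and the position $R_1$ is uniform on $\{1,\dots,k\}$. Given $R_1$ and the set of values before it, those values are again uniformly arranged. The induction hypothesis thus gives
$$V(k)\le\max_{1\le\rho\le k}\frac1k\sum_{R=\rho}^k\Big(\frac{Bk}{R-\rho+1}\Big)^\alpha R^\beta.$$
Choose $a>1$ with $a\alpha<1$, and let $a'$ be its conjugate exponent. Comparison with integrals gives
$$\frac1k\sum_{j=1}^k\Big(\frac kj\Big)^{a\alpha}\le\frac1{1-a\alpha},\qquad\frac1k\sum_{R=1}^kR^{a'\beta}\le\frac{2(k+1)^{a'\beta}}{a'\beta+1}.$$
By Hölder's inequality,
$$V(k)\le B(1-a\alpha)^{-1/a}\Big(\frac2{a'\beta+1}\Big)^{1/a'}(k+1)^\beta.$$
For $\beta$ large, depending only on $\eta$, the prefactor is at most one. This proves (6).

**Step 4. If $X\le u$ and $Z\le M$, the walk satisfies (5).** Let $k$ lie in segment $q$. For $j\le\rho_q$ we have $Y_j-j\le u_j\le u_{\rho_q}$. For $\rho_q<j\le k$ we have
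$$Y_j-j\le Y_{R_q}-j\le u_{\rho_q}+\rho_q-j<u_{\rho_q}.$$
Hence $X_k\le u_{\rho_q}$. The slack at $k$ is therefore at least $e(k):=k-\rho_q+1$, and
$$m_q/\Lambda_q\le e(k)\le m_q.\tag{7}$$

By (4), the step from $k$ has length $\ell>(1-1/B)e(k)$. If it lands at a position $k'$ in the same segment, then $e(k')=e(k)-\ell\ge1$, so
$$\ell<e(k)\qquad\text{and}\qquad e(k')<e(k)/B.\tag{8}$$
By (7) and (8), if $d_q$ steps start in segment $q$, then $B^{d_q}\le B\Lambda_q$. Multiplying over $q$ gives $B^d\le Z\le M$, the first condition in (5).

Now suppose that step $t$ goes from $k$ to $k'$, and that both it and step $t+1$ stay in one segment. By (8),
$$\ell_{t+1}<e(k')<e(k)/B<\ell_t.$$
So $\ell_{t+1}>\ell_t$ is possible only if step $t$ is one of the last two steps starting in its segment $q$. In that case $\ell_{t+1}\le m_q$ and $\ell_t\ge m_q/(2\Lambda_q)$, whence
$$h_{t+1}-h_t\le\log_2(4\Lambda_q)\le\log_2(B\Lambda_q).$$
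The total increase of $(h_t)$ is thus at most $2\log_2Z\le2\log_2M$. Since $h_t\ge0$, the total decrease is at most $h_1$ plus the total increase. As $h_1\le\log_2m\le\log_2M$, the second condition in (5) follows.

By Steps 1 and 4, the difference in (3) lies between $0$ and $Q(Z>M)$. Markov's inequality and (6) complete the proof. ∎

## Appendix B: Proof of Main Results

**Proof of Theorem 1.** Constants in this proof depend only on $C$.

*Step 1. The instances.* Let $\mu_j=j/N$ and $w_j=\frac12(1+e^{-\mu_j}/C)$. Under the standard Gumbel distribution $F_\circ$,
$$r_\circ(S)=\frac12-\frac{1-|S|/C}{2\big(1+\sum_{j\in S}e^{\mu_j}\big)}.$$
Every assortment of size $C$ is therefore optimal.

Put $W=2^{2C^2}$. Split the binary digits of $z\in\{0,\dots,W-1\}$ into $C$ blocks of $2C$ digits. For $1\le l\le C$, let $\chi_l(z)\in\{\pm1\}$ be the parity of block $l$, and let $\chi_0=\chi_1\cdots\chi_C$. Write $\chi_{\mathcal L}=\prod_{l\in\mathcal L}\chi_l$.

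If $\mathcal L=\{0,\dots,C\}$, then $\chi_{\mathcal L}\equiv1$. For any other nonempty $\mathcal L$, it is the parity of at least $2C$ digits. Summing over $2C$ of these digits produces a finite difference of order $2C$. Hence, for smooth $\phi$ and $\theta>0$,
$$\Big|\sum_z\chi_{\mathcal L}(z)\,\phi(x+\theta z/W)\Big|\le W\theta^{2C}\sup|\phi^{(2C)}|.\tag{9}$$

Choose smooth, nonnegative, nonzero functions $\psi$ and $\psi_0$ with compact support in $(0,1)$, with $\psi_0$ supported where $\psi'>0$. Put $\psi_1=\dots=\psi_C=\psi$ and
$$b_l(x)=\sum_z\chi_l(z)\psi_l(Wx-z).$$
Scale $\psi$ and $\psi_0$ so that $|b_l'|\le\frac12\min_{[-1,1]}F_\circ'$. For an assortment $A=\{a_1,\dots,a_C\}$, with $a_0=0$, and for $0<\theta\le1/N$, define
$$F_A(x)=F_\circ(x)+\theta\sum_{l=0}^Cb_l\Big(\frac{x+a_l/N}{\theta}\Big).$$
The $C+1$ added bumps have disjoint supports in $[-1,1]$. So $F_A$ is a distribution function whose density is as required.

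*Step 2. Purchase probabilities.* For $i\in S$,
$$p_i^A(S)=\int F_A'(x-\mu_i)\prod_{j\in(S\cup\{0\})\setminus\{i\}}F_A(x-\mu_j)\,dx.$$
Consider the disjoint cells $(g/N,\,g/N+\theta)$, $g\in\mathbb Z$. On cell $g$, the factor of option $j$ contains bump $l$ exactly when $j-a_l=g$. Distinct options thus carry distinct bumps on a cell.

Expanding the product writes $p_i^A(S)-p_i^\circ(S)$ as a sum of $O(1)$ terms. Each is an integral over one cell of a nonempty set $\mathcal L$ of bumps times a product $\phi$ of Gumbel factors. The derivative $\phi^{(2C)}$ is $O(1)$.

Substitute $x=g/N+\theta(z+y)/W$ with $y\in(0,1)$. A bump contributes $\theta\chi_l(z)\psi_l(y)$, a differentiated bump contributes $W\chi_l(z)\psi_l'(y)$, and $dx=(\theta/W)\,dy$. By (9), every term with $\mathcal L\ne\{0,\dots,C\}$ is $O(\theta^{2C+1})$.

A term containing all the bumps requires $S\cup\{0\}=g+(A\cup\{0\})$. Comparing least elements gives $g=0$ and $S=A$. With $\xi=\theta^{C+1}$, we conclude that
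$$p_i^A(S)-p_i^\circ(S)=\gamma\xi\,\mathbf 1\{S=A\}+O(\xi\theta^C),\qquad\gamma=W\int_0^1\psi_0\psi^{C-1}\psi'\,dy>0.\tag{10}$$
Take $\theta\le c_0/N$, with $c_0\le1$ small. Then under $F_A$:

- $A$ exceeds every other assortment in profit by at least $\gamma\xi/2$;
- $p_i^A(A)-p_i^\circ(A)\ge\gamma\xi/2$ for $i\in A$;
- every available option, including $0$, is chosen with probability at least $1/(2+2eC)$.

*Step 3. Change of measure.* Run any procedure on $t$ customers, and let $T_A$ be the number of times it offers $A$. Some $A$ of size $C$ has $\mathbb E_\circ T_A\le t/\binom NC$.

Bound the Kullback–Leibler divergence by the $\chi^2$ divergence and use (10). One observation contributes $O(\xi^2)$ if $A$ is offered. Otherwise it contributes $O(\xi^2\theta^{2C})=O(\xi^2/\binom NC)$. By the chain rule, the divergence between the laws of the history under $F_\circ$ and $F_A$ is $O(t\xi^2/\binom NC)$. By Pinsker's inequality, there is $0<c_1\le c_0^{2C+2}$ such that their total variation distance is at most $1/4$ whenever
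$$t\xi^2\le c_1\binom NC.\tag{11}$$

For (i), take $\xi=5\epsilon/\gamma$, which is allowed when $c$ is small. No estimate is $\epsilon$-accurate for both $F_\circ$ and $F_A$. The total variation distance must then be at least $1/3$, so (11) fails. This proves (i).

For (ii), take $t=T$ and $\xi^2=c_1\binom NC/T$. This is allowed because $T\ge N^{3C+2}$. Then $\mathbb E_AT_A\le T/\binom NC+T/4\le3T/4$. The regret under $F_A$ is therefore at least $\gamma\xi T/8$. ∎

**Proof of Theorem 2.** Use Lemma 3 with $d=m$, so that $\Pi\le(L+2)^C$. Take the least $L$ with $3\Pi2^{-L}\le\epsilon/(2C)$, and put $\sigma=2^{-L-m}/C$. For fixed $C$, both $2^L$ and $1/\sigma$ are $\widetilde O(1/\epsilon)$.

By Lemmas 2 and 3, each $p_i(S)$ is estimated to within $m\sigma+3\Pi2^{-L}\le\epsilon/C$. By (1), the tests use $\widetilde O(N\epsilon^{-3})$ customers. Sorting uses $\widetilde O(\min\{N^2\epsilon^{-2},N\epsilon^{-4}\})$ customers. This minimum is at most the geometric mean $N^{3/2}\epsilon^{-3}$.

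For the regret bound, learn with $\epsilon=N^{3/8}T^{-1/4}$ and $\delta=1/T$, and then offer a maximizer of $\hat r$. The regret is at most $\widetilde O(N^{3/2}\epsilon^{-3})+2\epsilon T+1$. If $\epsilon\ge1$, the claim is trivial. ∎

**Proof of Theorem 3.** *Step 1. Accuracy.* Suppose that sorting succeeds and all tests are correct. By Lemma 2, every query made by Lemma 3 has error at most $C\sigma=2^{-L-d}$. Every $J\in\mathcal J$ has $|J|\le d$, so the bounds of Lemma 3 hold with $\Pi=\binom{L+d+2}{d+1}$.

For $x=2^{-\eta}$ we have $\Pi x^{L+1}(1-x)^{d+1}\le1$ and $1-x\ge\eta/2=2^{-10}$. Hence
$$\Pi\le2^{11}\,2^{\eta L}M^{10\eta}.$$
A box mass is a signed sum of at most $2^d$ values of the distribution function. The total estimation error in the sum in (3) is therefore at most
$$2M^{1+\eta}\cdot2^d\cdot3\Pi2^{-L}\le2^{14}M^{1+12\eta}\,2^{-(1-\eta)L}\le1/M\le\epsilon'.$$
The error from Proposition 1 is at most $C^\beta M^{\eta-1}=\epsilon'$. The error from Lemma 2 is at most $m\sigma\le\epsilon'$. Thus $|\hat p_i(S)-p_i(S)|\le3\epsilon'=\epsilon/C$ for all $i\in S\in\mathcal S$.

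*Step 2. Cost.* We have $2^{L+d}=O(M^{2.04})$ and $\Pi=O(M^{0.03})$. Exploration makes at most
$$N|\mathcal J|\,2^{L+d}\Pi\lambda=O(N\lambda M^{3.08})$$
tests. By (1), each uses $O(C^2M^{4.08}\log(NM/\delta))$ customers. By Lemma 1, sorting uses
$$O\big(N\lambda^5C^4M^{8.16}\log(N/\delta)\big)$$
customers, and this expression also bounds the cost of exploration.

Finally, $M^{8.16}\le(3C^{\beta+1}/\epsilon)^9$. Since $C\ge2$, absolute constants can be absorbed into $C^K$. The running time follows from Lemma 3 and Proposition 1. ∎

**Proof of Theorem 4.** If $\epsilon_T\ge1$, then $T\le\Gamma$ and both bounds are trivial. So assume $\epsilon_T<1$.

There are at most $T$ runs, each failing with probability at most $T^{-2}$. Failures therefore add at most $1$ to the regret. Suppose every completed run is accurate. A run uses at most $\Gamma\epsilon^{-9}$ customers, so exploration costs at most $2\Gamma\epsilon_*^{-9}$, where $\epsilon_*$ is the accuracy of the last run started.

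If the policy stops because of a lead larger than $2\epsilon$, it selects an optimal assortment. If it stops because $\epsilon\le\epsilon_T$, it loses at most $2\epsilon_T$ per remaining customer. Since $\epsilon_*>\epsilon_T/2$ and $\Gamma\epsilon_T^{-9}=\epsilon_TT$, the first bound follows.

For the second bound, any run with $4\epsilon<\Delta$ ends exploration, so $\epsilon_*\ge\Delta/8$. A suboptimal assortment is selected only if $\Delta\le2\epsilon_T$. In that case exploitation costs at most $2\epsilon_TT=2\Gamma\epsilon_T^{-9}\le2^{10}\Gamma\Delta^{-9}$. ∎

## Appendix C: Proof of Auxiliary Results

**Proof of Lemma 1.** The first method tests every $p_i(\{i,j\})$ with tolerance $\sigma/2$ and sorts the answers for each $i$. It uses $O(N^2\sigma^{-2}\log(N/\delta))$ customers. If $n<2\lambda/\sigma$, this meets both bounds.

Suppose instead that $n\ge2/\sigma'$, where $\sigma'=\sigma/\lambda$. We claim that for any products $i$ and $j\ne k$,
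$$D:=g_i(\mu_k)-g_i(\mu_j)>\sigma'\quad\Longrightarrow\quad p_j(\{j,k\})-p_k(\{j,k\})>\sigma'^2/2.\tag{12}$$
The hypothesis implies $\mu_j>\mu_k$. The $n$ events
$$E_a=\{\max(\zeta_0,\mu_k+\zeta_a)<\mu_i+\zeta_1\le\mu_j+\zeta_a\},\qquad a=2,\dots,N,$$
are exchangeable, and each has probability $D$. The second moment of the number that occur gives
$$n^2D^2\le nD+n(n-1)\,\mathbb P(E_2\cap E_3).$$
Hence $\mathbb P(E_2\cap E_3)\ge D^2-D/n\ge D^2/2$.

By exchangeability, $p_j(\{j,k\})$ and $p_k(\{j,k\})$ are the probabilities of
$$\{\mu_j+\zeta_2>\max(\zeta_0,\mu_k+\zeta_3)\}\quad\text{and}\quad\{\mu_k+\zeta_2>\max(\zeta_0,\mu_j+\zeta_3)\}.$$
The second event is contained in the first. On $E_2\cap E_3$ the first holds and the second fails. This proves (12).

The second method compares two products by testing both of their shares in the pair with tolerance $\sigma'^2/4$, and placing the larger estimate first. By (12), if $a$ is placed before $b$, then $g_i(\mu_a)\le g_i(\mu_b)+\sigma'$ for every $i$.

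Run merge sort with this comparison. Suppose a merge outputs $a$ before an element $b$ of the other list. Then $a$ won a comparison against $b$ or against a predecessor of $b$ in that list. Each level of merging therefore adds at most $\sigma'$ to the sorting error. After $\lambda$ levels, the list with $i$ deleted is $\sigma$-sorted for $i$, for every $i$. This method makes at most $2N\lambda$ tests, and (1) gives the second bound. Use whichever method is cheaper. ∎

**Proof of Lemma 2.** The numbers $s_k=u_k+k$ increase strictly, and $|S(u)|\le C$. Conversely, $\{i,a_{s_1},\dots,a_{s_t}\}$ with $s_1<\dots<s_t$ arises from $u_k=s_k-k$ for $k\le t$ and $u_k=n$ for $k>t$.

By exchangeability,
$$p_i(S(u))=Q\{\mu_{a_{s_k}}+\zeta_k<\mu_i+\zeta_N\text{ for all }k\text{ with }s_k\le n\}.$$
Replacing each $\mu_{a_{s_k}}$ by $\bar\mu_{s_k}$ turns this event into $\{Y_k\le s_k\text{ for all }k\}=\{X\le u\}$. Each replacement removes mass at most $g_i(\mu_{a_{s_k}})-g_i(\bar\mu_{s_k})$. This is at most $\sigma$, because $\bar\mu_{s_k}=\mu_{a_l}$ for some $l\ge s_k$.

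For a general $v$, put $u_k=\min_{j\ge k}v_j$. Since $X$ is nondecreasing, $\{X\le v\}=\{X\le u\}$. A test of $p_i(S(u))$ thus has error at most $m\sigma+\sigma=C\sigma$. ∎

**Proof of Lemma 3.** Put $\tau=2^{-L}$. By inclusion–exclusion, $2^d$ queries estimate the mass of any box to within $\tau$.

*Construction.* We build a tree. A node consists of a box $I_1\times\dots\times I_d$, an active coordinate $c$ and a level $l$. We maintain that the box has mass at most $b_l=2^{-l}+2\tau$. The root is the full grid, with $c=1$ and $l=0$. A node is a leaf if its box is empty, or $c=d+1$, or $l=L$.

At any other node, write $I_c=[x,y]$. Let $\hat\nu(t)$ be the estimated mass of the box with $I_c$ replaced by $[x,t]$. Bisection finds, with at most $\lambda$ estimates, a point $t\in[x,y]$ such that
$$\big(t=x\text{ or }\hat\nu(t-1)\le b_l/2\big)\quad\text{and}\quad\big(t=y\text{ or }\hat\nu(t)>b_l/2\big).$$
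This does not require the estimates to be monotone. Create three children:

| Child | New $I_c$ | Active coordinate | Level |
|---|---|---|---|
| left | $[x,t-1]$ | $c$ | $l+1$ |
| right | $[t+1,y]$ | $c$ | $l+1$ |
| down | $[x,t]$ | $c+1$ | $l$ |

The left and right boxes have mass at most $b_l/2+\tau=b_{l+1}$, so the invariant holds. A nonempty leaf with $c=d+1$ stores its estimated mass. All other leaves store $0$.

*Evaluation.* Fix $v$. Let the *value* of a node be the mass of those points $z$ in its box with $z_j\le v_j$ for all $j\ge c$. The value of the root is the distribution function at $v$.

If $v_c<t$, a node's value equals that of its left child. If $v_c\ge t$, it is the sum of the values of its down and right children. Follow this recursion and add up the numbers stored at the leaves reached. Each differs from the leaf's value by at most $b_L=3\tau$.

*Counting.* Describe the path to a node by a word, writing H for a left or right move and D for a down move. The number of possible words is at most
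$$\sum_{a\le L}\sum_{b\le d}\binom{a+b}{a}=\Pi-1.$$
Each word describes at most $2^L$ nodes, and each node makes at most $2^d\lambda$ queries. This gives the query bound. For a fixed $v$, the recursion visits at most one node per word. This gives the error bound $3\Pi\tau$ and the evaluation time. ∎
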